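\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,algorithmic,algorithm}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{A Short Proof of a Corrected Likelihood Guarantee for Spectral Embedding of Logistic Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a logistic Random Dot Product Graph, the log-odds of an edge is an inner product of latent positions minus an offset. O'Connor, M\'edard and Feizi proposed a spectral method for fitting this model. Their main theorem asserts that, when the maximum-likelihood positions are short and none is much longer than average, the likelihood ratio between the spectral fit and the optimum is close to one, uniformly in the size of the graph. We show that this statement is false: the ratio can be exponentially small in the number of node pairs. We then give a short proof, with explicit constants, of a corrected theorem. Under the original hypotheses, at edge density $p$, the method captures a fraction $4p(1-p)(1-\epsilon)$ of the optimal log-likelihood gain over the null model. The fraction is $1-\epsilon$ if the leading eigenvectors are also spread over the nodes. A second counterexample shows that this last condition cannot simply be dropped.
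\end{abstract}

\section{Introduction}

Latent space models describe a network by attaching a vector to each node, and they are widely used for clustering and visualization. Hoff et al.\ \cite{hoff} studied such models with a logistic link. Young and Scheinerman \cite{young} studied the Random Dot Product Graph (RDPG), in which edge probabilities depend on inner products. Maximum likelihood (ML) inference in these models is a nonconvex problem, so it is natural to ask how much likelihood is lost by computing eigenvectors instead.

O'Connor et al.\ \cite{omf} considered this question for the logistic RDPG. Their algorithm rescales the leading eigenvectors of the centered adjacency matrix by logistic regression. Their Theorem 1 states that the resulting likelihood is within a factor $1-\epsilon$ of the maximum, under two conditions on the ML solution. The argument converts the likelihood to a constrained problem, replaces the constraint by a quadratic one, and compares the boundaries of the two feasible sets. We know of no other proof, and of no earlier correction.

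Several related results are known. Fithian and Josse \cite{fithian} interpreted a truncated singular value decomposition as a one-step likelihood estimate taken from a null model. De Leeuw \cite{deleeuw} fitted low-rank logistic models by quadratic majorization. Dalavai and Chandna \cite{dalavai} showed that a doubly centered spectral estimator for the logistic RDPG has a persistent bias at fixed signal strength and is consistent for suitably shrinking signals. That analysis concerns estimation error for random graphs, whereas the claim of \cite{omf} concerns the likelihood of every graph. Closest to our method are Elenberg et al.\ \cite{elenberg} and, for low-rank matrices, Khanna et al.\ \cite{khanna}. They measure an algorithm by its gain over the zero solution, and they bound this gain through the ratio of a lower curvature to an upper curvature. We borrow both ideas.

In this paper, we simplify the analysis of \cite{omf} and repair its conclusion. \emph{We do not prove Theorem 1 of \cite{omf} as printed, because it is false} (Theorem \ref{thm:false}). Theorem \ref{thm:main} is our replacement. It concerns the same algorithm and is uniform in the size of the graph, but its main conclusions bound the relative loss in log-likelihood gain. The proof compares the ML solution with one explicit choice of regression coefficients. It needs no auxiliary optimization problem and no limiting argument, and its only outside ingredient is a classical trace inequality. The counterexamples take longer to verify, but the proof of Theorem \ref{thm:main} does not use them.

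\section{Logistic Random Dot Product Graphs}

In this section, we recall the model, the algorithm and the original claim, and we state the corrected guarantee. All proofs are collected in Section \ref{sec:proofs}.

\subsection{Definitions}

Let $A$ be the adjacency matrix of a simple undirected graph on $n\geq 2$ nodes. Fix a dimension $1\leq d\leq n$ and an offset $\mu\in\RR$, and put
$$l(x):=\frac{1}{1+e^{-x}},\qquad p:=l(-\mu),\qquad \kappa:=p(1-p).$$

\begin{definition}[Logistic RDPG]
\textup{Let $X=VV^T$ with $V\in\RR^{n\times d}$. Under $P(\cdot|X)$, the pairs $i<j$ are joined independently with probabilities $l(X_{ij}-\mu)$. An \emph{ML solution} $X^*$ is a maximizer of $P(A|X)$ over all such $X$.}
\end{definition}

Let $B_{ij}:=A_{ij}-p$ for $i\neq j$, and let $B_{ii}:=0$. As in \cite{omf}, the log-likelihood is a linear term minus a penalty. Indeed, with
$$f(x):=\log(1-p+pe^x)-px,\qquad H(X):=\sum_{i\neq j}f(X_{ij}),$$
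the \emph{gain} of $X$ over the null model is
\begin{align}\label{eq:gain}
G(X):=2\log\frac{P(A|X)}{P(A|0)}=\Tr(BX)-H(X).
\end{align}

\begin{definition}[Flatness]
\textup{A positive semidefinite (psd) $n\times n$ matrix $X$ is \emph{$\gamma$-flat} if $\max_iX_{ii}\leq\frac{\gamma}{n}\Tr X$.}
\end{definition}

\subsection{Maximum-Likelihood Guarantees for the Spectral Method}

Algorithm \ref{alg} is the method of \cite{omf}. There, $\mu$ is chosen so that $p$ is the edge density of $A$, and the diagonal entries of $B$ are $-p$. The diagonal convention affects neither the eigenvectors nor their order.

\begin{algorithm}[h]
\caption{Spectral inference for the logistic RDPG \cite{omf}}
\label{alg}
\begin{algorithmic}
\REQUIRE Adjacency matrix $A$, dimension $d$, offset $\mu$
\STATE Find orthonormal eigenvectors $e_1,\dots,e_d$ for the $d$ largest eigenvalues $\beta_1\geq\dots\geq\beta_d$ of $B$.
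\STATE Return the matrix $X_*=\sum_k\lambda_ke_ke_k^T$ of largest likelihood subject to $\lambda_1,\dots,\lambda_d\geq0$.
\end{algorithmic}
\end{algorithm}

The last step is a logistic regression. If its optimum is not attained, $P(A|X_*)$ and $G(X_*)$ denote the suprema. The hypotheses in \cite{omf} are
\begin{align}\label{eq:hyp}
h^*:=\frac{H(X^*)}{n(n-1)}<\delta\qquad\text{and}\qquad X^*\text{ is $\gamma$-flat}.
\end{align}
Theorem 1 of \cite{omf} asserts that for all $\epsilon>0$ and $\gamma>1$ there is a $\delta>0$, independent of $n$ and $A$, for which \eqref{eq:hyp} implies
\begin{align}\label{eq:claim}
P(A|X_*)/P(A|X^*)>1-\epsilon.
\end{align}

Our analysis rests on three elementary facts. The first says that $f$ is nearly quadratic near zero. It comes from the inequality $|f'''|\leq f''$, whose use for logistic regression is due to Bach \cite{bach}.

\begin{lemma}\label{lem:f}
For all real $x$,
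$$\frac{\kappa x^2}{2+|x|}\leq f(x)\leq\min\Big\{\kappa e^{|x|},\frac14\Big\}\frac{x^2}{2}.$$
\end{lemma}

The second controls the entries of a flat matrix.

\begin{lemma}\label{lem:flat}
If $X$ is $\gamma$-flat and has rank at most $d$, then
$$\max_{i,j}|X_{ij}|\leq\frac{\gamma\sqrt d}{n}\|X\|_F,\qquad \sum_iX_{ii}^2\leq\frac{\gamma d}{n}\|X\|_F^2.$$
\end{lemma}

The third shows that a small value of $h^*$ forces the graph to be large. This makes the diagonal of $X^*$ negligible.

\begin{lemma}\label{lem:large}
Every ML solution satisfies $G(X^*)\geq2\kappa(n-1)$ and $h^*\geq\kappa^3/n^2$.
\end{lemma}

We compare $X^*$ with a multiple of the matrix
$$B_+:=\sum_{k=1}^d\max\{\beta_k,0\}\,e_ke_k^T.$$

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$ and $\gamma\geq1$, and set
$$\delta:=\kappa^3\Big(\frac{\epsilon}{2\gamma d}\Big)^2.$$
For every graph, of any size, with an ML solution $X^*$ satisfying \eqref{eq:hyp}, the following hold.
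\begin{enumerate}
\item[(a)] $G(X_*)\geq4p(1-p)(1-\epsilon)\,G(X^*)$.
\item[(b)] If $p=1/2$, or if $B_+$ is $\gamma$-flat, then $G(X_*)\geq(1-\epsilon)\,G(X^*)$.
\item[(c)] $\big(P(A|X_*)/P(A|X^*)\big)^{1/\binom n2}>1-\epsilon$.
\end{enumerate}
\end{theorem}

Part (b) is the sense in which Algorithm \ref{alg} is asymptotically exact. Flatness of $B_+$ can be checked from the eigenpairs that the algorithm computes. For example, it holds if $\|e_k\|_\infty^2\leq\gamma/n$ for all $k$. Part (c) is \eqref{eq:claim} normalized per pair of nodes. It is weak, since its proof applies to the zero matrix as well.

\begin{remark}
\textup{Two steps in \cite{omf} account for the difference between \eqref{eq:claim} and Theorem \ref{thm:main}. First, that proof passes from a small relative error to a small absolute error by asserting that the optimal values stay bounded. By Lemma \ref{lem:large}, they grow at least linearly in $n$. Second, it applies a Taylor estimate to the solution of the quadratic problem, although flatness is assumed only for $X^*$. Lemma \ref{lem:large} also shows that letting $\delta$ depend on $n$ would make the claim vacuously true, since no graph has $h^*<\kappa^3/n^2$.}
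\end{remark}

\section{Counterexamples over Synthetic Networks}

In this section, we show that neither step can be repaired under \eqref{eq:hyp} alone. We take $d=1$ throughout. All our graphs have edge density exactly $p$, so it does not matter whether $\mu$ is given or estimated from the density.

Divide the nodes into two groups $g=1,2$ of relative sizes $\theta_1,\theta_2>0$, where $\theta_1+\theta_2=1$. Split each group into two equal blocks labeled $\sigma=\pm1$, so that block $a=(g,\sigma)$ has relative size $\pi_a=\theta_g/2$. For $0<t_g<\min\{p,1-p\}$, define block densities
$$Q_{(g,\sigma),(g',\sigma')}:=\begin{cases}p+t_g\sigma\sigma'&g=g',\\ p&g\neq g'.\end{cases}$$
Placing each block $a$ at a position $z_a\in\RR$ gives the limiting normalized gain
$$\Phi(z):=\sum_{a,b}\pi_a\pi_b\big[(Q_{ab}-p)z_az_b-f(z_az_b)\big].$$
We will need the even part of $f$,
\begin{align}\label{eq:even}
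\bar f(x):=\frac{f(x)+f(-x)}2=\frac12\log\big(1+2\kappa(\cosh x-1)\big)=\frac\kappa2x^2+\frac{\kappa(1-6\kappa)}{24}x^4+O(x^6),
\end{align}
and its conjugate $I(t):=\max_{x\geq0}(tx-\bar f(x))$. For $0<t<1/2$, $I(t)$ is finite and positive, and $I(t)/t^2\to1/(2\kappa)$ as $t\to0$. If $z=s\sigma$ on group $g$ and $z=0$ on the other group, then $\Phi(z)=\theta_g^2(t_gs^2-\bar f(s^2))$. The best value of this form is
$$\Phi_g:=\theta_g^2I(t_g)>0.$$
The leading eigenvector selects the group with larger $\theta_gt_g$, which need not be the group with larger $\Phi_g$. This is the source of both counterexamples. The next two lemmas serve to verify that the global ML solution exists and satisfies \eqref{eq:hyp}.

\begin{lemma}\label{lem:phi}
The function $\Phi$ attains its maximum. Every maximizer $z$ is nonzero and satisfies $f'(\|z\|_\infty^2)\leq2\max\{t_1,t_2\}$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
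Let $p$ and $\theta_1$ be rational, and let $\theta_kt_k>\theta_{3-k}t_{3-k}$ for some $k\in\{1,2\}$. Suppose that every maximizer $z$ of $\Phi$ satisfies
\begin{align}\label{eq:strict}
\sum_{a,b}\pi_a\pi_bf(z_az_b)<\delta\qquad\text{and}\qquad\max_az_a^2<\gamma\sum_a\pi_az_a^2.
\end{align}
Then there is a sequence of graphs of density $p$, with $n\to\infty$, for which ML solutions exist, all of them satisfy \eqref{eq:hyp}, and
$$G(X^*)\geq(\Phi_{3-k}-o(1))n^2,\qquad G(X_*)\leq(\Phi_k+o(1))n^2.$$
Moreover, $n\|e_1\|_\infty^2\to1/\theta_k$.
\end{lemma}

\begin{theorem}\label{thm:false}
Let $d=1$. Call a graph \emph{admissible} if it has density $p$, it has an ML solution, and all its ML solutions satisfy \eqref{eq:hyp}.
\begin{enumerate}
\item[(a)] Let $p=1/2$ and $\gamma=7$. For every $\delta>0$, there are $c>0$ and arbitrarily large admissible graphs for which $B_+$ is $\gamma$-flat and $P(A|X_*)/P(A|X^*)\leq e^{-cn^2}$.
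\item[(b)] Let $p=1/10$. There is $c>0$ such that, for every $\gamma>1$ and $\delta>0$, there are arbitrarily large admissible graphs with $G(X_*)\leq(1-c)G(X^*)$.
\end{enumerate}
\end{theorem}

Part (a) refutes \eqref{eq:claim}, even when both conditions in Theorem \ref{thm:main}(b) hold. Part (b) shows that the conclusion of Theorem \ref{thm:main}(b) can fail when neither is assumed. Together with Lemma \ref{lem:large}, it also refutes \eqref{eq:claim} for every $\gamma>1$.

\section{Discussion}

The likelihood guarantee for Algorithm \ref{alg} comes from one comparison. Among psd matrices of rank at most $d$ and of a given Frobenius norm, a multiple of $B_+$ has the largest linear term in \eqref{eq:gain}. Among flat matrices with small entries, the penalty is nearly determined by that norm. This gives a relative guarantee, and Theorem \ref{thm:false} shows that it cannot be made absolute.

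Our counterexamples have two nearly equal leading eigenvalues and are fitted in one dimension. They do not bear on the clustering experiments of \cite{omf}. We have not optimized the factor $4p(1-p)$ or the value of $\delta$, and we do not know the best factor obtainable from \eqref{eq:hyp} alone.

\section{Proofs}\label{sec:proofs}

\subsection{The Corrected Guarantee}

\begin{IEEEproof}[Proof of Lemma \ref{lem:f}]
We have $f(0)=f'(0)=0$ and $f''(x)=l(x-\mu)(1-l(x-\mu))\leq1/4$. Since $f''(0)=\kappa$ and $|(\log f'')'|=|1-2l(x-\mu)|\leq1$,
\begin{align}\label{eq:curv}
\kappa e^{-|x|}\leq f''(x)\leq\kappa e^{|x|}.
\end{align}
Integrating twice gives the upper bound, and also $f(x)\geq\kappa(e^{-y}-1+y)$ with $y=|x|$. The lower bound follows from $e^{-y}\geq(2-y)/(2+y)$, which is a rearrangement of $\tanh(y/2)\leq y/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:flat}]
Since $X$ is psd, $|X_{ij}|\leq\max_kX_{kk}\leq\frac\gamma n\Tr X$. Hence also $\sum_iX_{ii}^2\leq\frac\gamma n(\Tr X)^2$. Finally, $\Tr X\leq\sqrt d\,\|X\|_F$ by Cauchy--Schwarz on the nonzero eigenvalues.
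\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:large}]
Let $x_1=s^2$ and $x_j=(2A_{1j}-1)/s$ for $j>1$. As $s\to\infty$, the matrix $xx^T$ predicts the $n-1$ pairs at node 1 perfectly and agrees with the null model on all other pairs. Thus
$$G(X^*)\geq-2(n-1)\log\max\{p,1-p\}\geq2\kappa(n-1).$$
Let $m$ be the average of $|X^*_{ij}|$ over $i\neq j$. Since $|B_{ij}|\leq1$ and $f\geq0$,
\begin{align}\label{eq:m}
G(X^*)\leq n(n-1)m,
\end{align}
so $m\geq2\kappa/n$. The function $\varphi(y)=\kappa y^2/(2+y)$ is convex and increasing for $y\geq0$. Lemma \ref{lem:f} and Jensen's inequality give $h^*\geq\varphi(m)\geq\varphi(2\kappa/n)\geq\kappa^3/n^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Put $r:=\|X^*\|_F$ and $M:=\gamma\sqrt d\,r/n$. Lemma \ref{lem:large} and $h^*<\delta$ give $\gamma d/n<\epsilon/2$. By Lemmas \ref{lem:f} and \ref{lem:flat}, all $|X^*_{ij}|$ are at most $M$, and
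\begin{align}\label{eq:lower}
n^2\delta>H(X^*)\geq\frac{\kappa(1-\epsilon/2)}{2+M}\,r^2.
\end{align}
It follows that $M^2/(2+M)<2\gamma^2d\delta/\kappa\leq\epsilon^2/32$. Hence $M<\epsilon/3$, since otherwise the left side would be at least $\epsilon^2/21$. Substituting this back into \eqref{eq:lower},
$$H(X^*)\geq c_-r^2/2,\qquad c_-:=\kappa(1-2\epsilon/3).$$

Fan's inequality \cite[Theorem 1.2.1]{borwein} states that $\Tr(BX)\leq\sum_k\beta_k\xi_k$ for real symmetric matrices $B$ and $X$ whose eigenvalues $\beta_k$ and $\xi_k$ are listed in decreasing order. As $X^*$ is psd of rank at most $d$, Cauchy--Schwarz then gives $\Tr(BX^*)\leq r\|B_+\|_F$. In particular $B_+\neq0$, because $G(X^*)>0$. The matrix $Y:=rB_+/\|B_+\|_F$ therefore satisfies
$$\|Y\|_F=r,\qquad\Tr(BY)=r\|B_+\|_F\geq\Tr(BX^*).$$

Let $c_+:=1/4$. If $B_+$ is $\gamma$-flat, then $|Y_{ij}|\leq M$ by Lemma \ref{lem:flat}, and we may instead take $c_+:=\kappa e^{\epsilon/3}$. In either case $\rho:=c_-/c_+\leq1$, and Lemma \ref{lem:f} gives
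$$H(\rho Y)\leq c_+\rho^2r^2/2=\rho\,c_-r^2/2\leq\rho H(X^*).$$
The matrix $\rho Y$ is feasible for the regression in Algorithm \ref{alg}, so
$$G(X_*)\geq\rho\Tr(BY)-H(\rho Y)\geq\rho\Tr(BX^*)-\rho H(X^*)=\rho\,G(X^*).$$
The first choice of $c_+$ gives $\rho\geq4\kappa(1-\epsilon)$. The second gives $\rho\geq(1-2\epsilon/3)(1-\epsilon/3)\geq1-\epsilon$. This proves (a) and (b). By \eqref{eq:m} and $G(X_*)\geq0$, the left side of (c) is at least $e^{-m}\geq e^{-M}>1-\epsilon$.
\end{IEEEproof}

\subsection{The Counterexamples}

Write $\ell_q(y):=q\log l(y-\mu)+(1-q)\log(1-l(y-\mu))$ for $q\in[0,1]$. This function is negative, affine in $q$ and strictly concave in $y$. For $0<q<1$, it tends to $-\infty$ linearly as $|y|\to\infty$. Since $\ell_q(y)-\ell_q(0)=(q-p)y-f(y)$ and $\sum_{a,b}\pi_a\pi_bQ_{ab}=p$,
$$\Psi(z):=\sum_{a,b}\pi_a\pi_b\,\ell_{Q_{ab}}(z_az_b)=\Phi(z)+\ell_p(0).$$

\begin{IEEEproof}[Proof of Lemma \ref{lem:phi}]
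The terms with $a=b$ show that $\Psi(z)\to-\infty$ as $\|z\|_\infty\to\infty$, so a maximizer $z$ exists. It is nonzero because $\Phi_g>0$. Choose a block $a$, in group $g$, with $|z_a|=s:=\|z\|_\infty$. Multiplying the stationarity equation for $z_a$ by $z_a$ gives
$$\sum_b\pi_b\,z_az_bf'(z_az_b)=\sum_b\pi_b(Q_{ab}-p)z_az_b\leq\theta_gt_gs^2.$$
All terms on the left are nonnegative, and the term $b=a$ equals $\theta_gs^2f'(s^2)/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:transfer}]
\emph{The graphs.} Let $n\to\infty$ through values for which all $\pi_an$ and $p\binom n2$ are integers. Let $a(i)$ be the block of node $i$, and put $\hat Q_{ij}:=Q_{a(i)a(j)}$. We use graphs of density $p$ with two properties:
\begin{enumerate}
\item[(P1)] $\|A-\hat Q\|_{\rm op}=o(n)$.
\item[(P2)] Uniformly in $i$, node $i$ has $(\pi_bQ_{a(i)b}+o(1))n$ neighbors in each block $b$.
\end{enumerate}
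To obtain them, draw the edges independently with probabilities $\hat Q_{ij}$. With probability tending to one, (P1) holds because $\EE\,\Tr(A-\EE A)^4=O(n^3)$, and (P2) holds by Hoeffding's inequality. By Chebyshev's inequality, the number of edges is $p\binom n2+O(n)$ with probability at least $1/2$. Correct this number by $O(n)$ insertions or deletions, using each node at most $\sqrt n$ times. This can be done greedily: only $O(\sqrt n)$ nodes reach the limit, and the others span $\Theta(n^2)$ edges and non-edges. The corrections preserve (P1) and (P2). Note that (P1) implies
\begin{align}\label{eq:cut}
\sum_{i\in S,\,j\in T}(A_{ij}-\hat Q_{ij})=o(n^2)\quad\text{uniformly in the sets $S,T$.}
\end{align}

\emph{Limits of latent positions.} For $x\in\RR^n$, put
$$L(x):=n^{-2}\sum_{i\neq j}\ell_{A_{ij}}(x_ix_j)=n^{-2}G(xx^T)+(1-1/n)\ell_p(0).$$
Vectors that are constant on blocks show that $\sup L\geq\max\Psi-o(1)$. This gives the bound on $G(X^*)$, once we know that $X^*$ exists.

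Consider any sequence $x=x^{(n)}$ with $L(x)$ bounded below. For large $K$, let $S$ be the set of nodes of block $a$ with $x_i>K$. By \eqref{eq:cut}, $S$ contains $(1-Q_{aa})|S|^2-o(n^2)$ ordered non-adjacent pairs, and each contributes at most $\mu-K^2$ to $n^2L(x)$. Hence $\limsup|S|/n=O(1/K)$. The same holds for $x_i<-K$. Along a subsequence, the empirical distribution of $x$ on each block $a$ therefore converges weakly to a probability measure $\nu_a$ on $\RR$. We claim that $\nu_a$ has a finite mean $z_a$, and that along this subsequence
\begin{align}\label{eq:limit}
\limsup L(x)\leq\sum_{a,b}\pi_a\pi_b\iint\ell_{Q_{ab}}(yy')\,d\nu_a(y)\,d\nu_b(y')\leq\Psi(z).
\end{align}
For the first inequality, discard the terms of $L$ with a coordinate outside $[-K,K]$. This can only increase $L$. Cut $[-K,K]$ into finitely many short intervals, choosing all endpoints to avoid the atoms of the $\nu_a$. On each product of intervals, $\ell_0(yy')$ and $\ell_1(yy')$ are nearly constant, so \eqref{eq:cut} lets us replace $A$ by $\hat Q$. Now let $n\to\infty$, then let the mesh tend to zero, and then let $K\to\infty$ by monotone convergence.

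The integrals are finite because $L(x)$ is bounded below. Those with $a=b$ then give $\int|y|\,d\nu_a<\infty$, and the second inequality is Jensen's. If it is an equality, then $yy'$ is almost surely constant under each $\nu_a\otimes\nu_a$. In that case each $\nu_a$ is a point mass.

\emph{The ML solutions.} Suppose now that $L(x)\geq\sup L-1/n$. By \eqref{eq:limit}, $z$ maximizes $\Psi$ and $\nu_a$ is the point mass at $z_a$. So, along the subsequence, $x_i-z_{a(i)}\to0$ uniformly on a set $R$ of $n-o(n)$ nodes. Fix $\eta>0$ and let $T:=\{i:|x_i-z_{a(i)}|>\eta\}$, which is disjoint from $R$ for large $n$. Form $x'$ by resetting $x_i$ to $z_{a(i)}$ for all $i\in T$. We show that, for large $n$,
\begin{align}\label{eq:reset}
T\neq\emptyset\quad\Longrightarrow\quad L(x')>L(x).
\end{align}
For $i\in T$ in block $a$, consider the concave function $y\mapsto n^{-1}\sum_{j\in R}\ell_{A_{ij}}(yx_j)$. By (P2), it converges at each $y$, uniformly in $i$, to $\sum_b\pi_b\ell_{Q_{ab}}(yz_b)$. This limit is strictly concave since $z\neq0$, and its derivative vanishes at $z_a$ since $z$ maximizes $\Psi$. Comparing the values at $z_a$ and $z_a\pm\eta$ and using concavity, we find that the reset raises the sum over pairs between $T$ and $R$ by at least $c_\eta n|T|$, with $c_\eta>0$. Only $o(n)|T|$ other terms change. Each was negative before the reset and is bounded below by a constant afterwards, because $x'$ is bounded. This proves \eqref{eq:reset}.

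Let $C$ bound $\|z\|_\infty$ over all maximizers of $\Psi$. If $\sup L$ were unattained for infinitely many $n$, we could choose $x$ as above with $L(x)$ greater than the maximum of $L$ on $[-C-1,C+1]^n$. For $\eta=1$, however, $x'$ lies in this cube and $L(x')\geq L(x)$. Thus ML solutions exist for all large $n$.

For any sequence of ML solutions $xx^T$, \eqref{eq:reset} forces $T$ to be eventually empty for each $\eta$. Hence $\max_i|x_i-z_{a(i)}|\to0$ along a subsequence, and there \eqref{eq:strict} gives \eqref{eq:hyp}. So only finitely many of the graphs can have an ML solution violating \eqref{eq:hyp}. We discard the finitely many exceptional graphs.

\emph{The spectral solution.} Let $\chi_g\in\RR^n$ equal $\sigma$ on group $g$ and zero elsewhere. By (P1),
$$\|B-t_1\chi_1\chi_1^T-t_2\chi_2\chi_2^T\|_{\rm op}=o(n).$$
The vectors $\chi_g$ are orthogonal, with $\|\chi_g\|_2^2=\theta_gn$. So $\beta_1=(\theta_kt_k+o(1))n$ is a simple eigenvalue, and the sign of $e:=\sqrt{\theta_kn}\,e_1$ can be chosen so that $\|e-\chi_k\|_2=o(\sqrt n)$. The rows of $B$ have norm at most $\sqrt n$. With (P2), this gives, uniformly in $i$,
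$$\beta_1e(i)=(B\chi_k)(i)+o(n)=\theta_kt_kn\,\chi_k(i)+o(n).$$
Thus $\|e-\chi_k\|_\infty\to0$, which is the last assertion of the lemma.

Finally, choose $x=s_ne$ with $G(xx^T)\geq\max\{0,G(X_*)-1\}$. Then $L(x)$ is bounded below, so the tightness shown above forces $s_n$ to be bounded. Every limit $z$ in \eqref{eq:limit} therefore equals $s\sigma$ on group $k$, for some $s$, and zero elsewhere. Hence $G(X_*)\leq(\Phi_k+o(1))n^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:false}]
(a) For $p=1/2$ we have $\bar f(x)=\log\cosh(x/2)$, and
$$I(t)=(\tfrac12+t)\log(1+2t)+(\tfrac12-t)\log(1-2t)=\sum_{j\geq1}\frac{(2t)^{2j}}{2j(2j-1)}.$$
Thus $I(2\tau)>4I(\tau)$ for $0<\tau<1/4$. Take $\theta_1=1/3$ and $t_1=2\tau$. Take $t_2\in(\tau,2\tau)$ so close to $\tau$ that $I(2\tau)>4I(t_2)$. Then $\theta_2t_2>\theta_1t_1$, while $\Phi_1>\Phi_2$.

For small $\tau$, Lemma \ref{lem:phi} gives the first inequality in \eqref{eq:strict}. The second holds with $\gamma=7$, because $z\neq0$ and every $\pi_a\geq1/6$. Lemma \ref{lem:transfer} with $k=2$ now gives the likelihood bound for any positive $c<(\Phi_1-\Phi_2)/2$. Since $n\|e_1\|_\infty^2\to3/2$, the matrix $B_+$ is $7$-flat for large $n$.

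(b) For $p=1/10$ we have $\kappa<1/6$. By \eqref{eq:even}, the function $y\mapsto\bar f(\sqrt y)$ is analytic near zero with positive second derivative. Choose $x_0\in(0,\kappa/2]$ so that it is strictly convex on $[0,x_0^2]$. Then $\bar f(x)>\kappa x^2/2$ on $(0,x_0]$. Put $\tau:=f'(x_0)/2<p$. Since $\bar f'(x_0)>\tau$, the maximum defining $I(\tau)$ is attained in $(0,x_0)$, and so $I(\tau)<\tau^2/(2\kappa)$. Define $c>0$ by
$$2\kappa I(\tau)/\tau^2=1-2c.$$
This constant does not depend on $\gamma$ or $\delta$.

We first consider an exact tie. Let $\theta_1<1/2$, $t_1=\tau$ and $t_2=\theta_1\tau/\theta_2$, and let $z$ maximize $\Phi$. Lemma \ref{lem:phi} gives $\|z\|_\infty^2\leq x_0$. We show that $|z_a|$ is the same for all four blocks.

Write $z_{(g,\sigma)}=\sigma u_g+w_g$. Draw two blocks independently from $\pi$, and mark the quantities of the second with a prime. Then $\Phi(z)=\theta_1\tau\,\EE u^2-\EE f(zz')$, and $zz'=U+\Delta$, where
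$$U:=\sigma\sigma'uu',\qquad\Delta:=\sigma uw'+\sigma'u'w+ww'.$$
By \eqref{eq:curv}, $f''\geq\kappa/2$ on $[-x_0,x_0]$, so
$$\EE f(zz')\geq\EE f(U)+\EE[f'(U)\Delta]+\frac\kappa4\EE\Delta^2,\qquad\EE\Delta^2=2\,\EE u^2\,\EE w^2+(\EE w^2)^2.$$
Reversing both signs $\sigma,\sigma'$ shows that only the term $ww'$ contributes to $\EE[f'(U)\Delta]$. Also $\EE[Uww']=0$, and $|f'(U)-\kappa U|\leq U^2$ because $|f'''|\leq1/4$. Hence
$$\big|\EE[f'(U)\Delta]\big|\leq\big(\EE[u^2|w|]\big)^2\leq x_0\,\EE u^2\,\EE w^2.$$
As $x_0\leq\kappa/2$, we obtain, with $m:=\EE u^2$,
$$\Phi(z)\leq\theta_1\tau m-\EE\bar f(uu')-\frac\kappa4(\EE w^2)^2\leq\theta_1\tau m-\bar f(m).$$
The last step is Jensen's inequality for $y\mapsto\bar f(\sqrt y)$, and it is strict unless $w=0$ and $u_1^2=u_2^2$. The right side is the value of $\Phi$ at the vector $\sigma\sqrt m$, so equality must hold. Therefore $z_a^2=m>0$ for all $a$, and the second inequality in \eqref{eq:strict} holds for every $\gamma>1$. Since $\Phi(z)>0$, we also have $\EE f(zz')<\theta_1\tau x_0$, which is less than $\delta$ for small $\theta_1$.

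As $\theta_1\to0$,
$$\frac{\Phi_1}{\Phi_2}=\frac{I(\tau)/\tau^2}{I(t_2)/t_2^2}\longrightarrow1-2c.$$
Fix a rational $\theta_1$ so small that \eqref{eq:strict} holds and $\Phi_1/\Phi_2<1-c$. Now break the tie by taking $t_1$ slightly larger than $\tau$. As $t_1\downarrow\tau$, the maximizers of $\Phi$ stay bounded by Lemma \ref{lem:phi}, and their limit points are maximizers for the tie. So \eqref{eq:strict} and $\Phi_1/\Phi_2<1-c$ persist when $t_1$ is close enough to $\tau$. Lemma \ref{lem:transfer} with $k=1$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{10}
\bibitem{hoff} P. D. Hoff, A. E. Raftery and M. S. Handcock, ``Latent space approaches to social network analysis,'' \emph{J. Amer. Statist. Assoc.}, vol. 97, pp. 1090--1098, 2002.
\bibitem{young} S. J. Young and E. R. Scheinerman, ``Random dot product graph models for social networks,'' in \emph{Algorithms and Models for the Web-Graph}, 2007, pp. 138--149.
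\bibitem{omf} L. O'Connor, M. M\'edard and S. Feizi, ``Maximum likelihood latent space embedding of logistic random dot product graphs,'' arXiv:1510.00850. A conference version appeared in \emph{Proc. AAAI}, 2020. Our statements refer to the arXiv text.
\bibitem{fithian} W. Fithian and J. Josse, ``Multiple correspondence analysis \& the multilogit bilinear model,'' arXiv:1605.04212, 2016.
\bibitem{deleeuw} J. de Leeuw, ``Principal component analysis of binary data by iterated singular value decomposition,'' \emph{Comput. Statist. Data Anal.}, vol. 50, pp. 21--39, 2006.
\bibitem{dalavai} U. Dalavai and S. Chandna, ``Likelihood-based estimation of logistic random dot product graphs under partial observation,'' arXiv:2612.24911, 2026.
\bibitem{elenberg} E. R. Elenberg, R. Khanna, A. G. Dimakis and S. Negahban, ``Restricted strong convexity implies weak submodularity,'' arXiv:1612.00804, 2016.
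\bibitem{khanna} R. Khanna, E. R. Elenberg, A. G. Dimakis and S. Negahban, ``On approximation guarantees for greedy low rank optimization,'' arXiv:1703.02721, 2017.
\bibitem{bach} F. Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Statist.}, vol. 4, pp. 384--414, 2010.
\bibitem{borwein} J. M. Borwein and A. S. Lewis, \emph{Convex Analysis and Nonlinear Optimization}, 2nd ed. Springer, 2006.
\end{thebibliography}

\end{document}
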